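# Partial Identification of Survival Prediction Performance under an Unspecified Archimedean Copula or Shared Frailty

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp bounds on the integrated Brier score (IBS) are known when the dependence between event and censoring times is unrestricted. Applied work usually describes this dependence by an Archimedean copula or a shared frailty. We ask how much these structures narrow the bounds when the generator or frailty distribution is unspecified and may vary with the covariates. An Archimedean copula does not narrow the bounds on any IBS or IBS difference, although it does restrict the survival curve. A shared frailty does narrow them, and we derive the sharp bounds. They are obtained by cutting the observed times into consecutive groups, computing a Kaplan–Meier curve within each group, and optimizing over the cuts. The sample version is computed exactly by dynamic programming and has a finite-sample confidence region. Examples show that the frailty bounds can be narrower than the unrestricted ones by an arbitrarily large factor, and that a ranking valid under every Clayton, Frank, and Gumbel copula can be reversed by a two-point frailty.

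## 1 Introduction

The accuracy of a survival prediction depends on what happens to individuals after they are censored. It is commonly summarized by the integrated Brier score (IBS), which is estimated by inverse probability of censoring weighting (Graf et al., 1999; Gerds & Schumacher, 2006). The weights are justified by conditional independence of the event and censoring times, and censored data cannot confirm that condition (Tsiatis, 1975).

Previous studies have responded in two ways. The first specifies the dependence. A known copula identifies the survival curve (Zheng & Klein, 1995), in closed form if the copula is Archimedean (Rivest & Wells, 2001). Lillelund et al. (2026) build a Brier score on this formula. The usual motivation is a shared frailty, an unobserved factor that multiplies both hazards and thereby induces an Archimedean copula (Oakes, 1989). The second response assumes nothing about the dependence. Komiyama and Matsuda (2026a) obtain the resulting sharp bounds on the IBS and on IBS differences, and Komiyama and Matsuda (2026b) treat the concordance index. In two of the three IBS applications, the bounds were too wide to rank any pair of models.

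An analyst may accept the Archimedean or frailty structure and still be unable to name a parametric family. The data do not select the generator (Wang, 2012) without a further restriction, such as an excluded covariate (Tedesco, 2026). This raises the question studied here: which rankings of prediction models follow from the structure alone?

The closest results do not answer it. Klein and Moeschberger (1988) bound survival probabilities by varying the parameter of a gamma frailty, and Fan and Liu (2018) bound quantile regression coefficients over classes of Archimedean copulas. Slud and Rubinstein (1983) bound the curve through the ratio of the hazards of censored and uncensored individuals. Under a frailty, such comparisons place the curve between the survival function of the observed time and the Kaplan–Meier limit (see also Link, 1989; Rivest & Wells, 2001). These survival bounds hold one time point at a time. The IBS integrates the curve against a weight that changes sign, so its bounds depend on which entire curves are possible. Bedford and Meilijson (1997) describe those curves for unrestricted dependence, refining Peterson (1976). We know of no corresponding bounds over all generators or all frailty distributions.

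We give two answers, each valid for every integral of the survival curve against a bounded weight. First, the Archimedean structure leaves the bounds of Komiyama and Matsuda (2026a) unchanged. Second, the sharp bounds under a shared frailty are the extremes over Kaplan–Meier curves stratified on intervals of the observed time. The second result is our main contribution. It turns a nonlinear optimization over all frailty distributions into a one-dimensional segmentation problem.

Some ingredients have precedents. That Archimedean copulas approximate ordinal sums is due to Klement et al. (2001). Liu (2026) uses latent classes concentrated on quantile intervals to bound measures of individual heterogeneity. Our frailty problem becomes an optimization over monotone functions between two bounds, a set whose extreme points are known (Yang & Zentefis, 2024). Our objective is not linear, however, and the main step is to prove that extreme points still suffice.

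Section 2 derives the bounds, and Section 3 estimates them. Section 4 separates the different assumptions by exact examples, and Section 5 concludes. All proofs are in the appendices.

## 2 Partial identification of prediction performance

Section 2.1 defines the targets and the two models. Sections 2.2 and 2.3 give the sharp bounds under each model, and Section 2.4 applies them to one or several predictions.

### 2.1 Framework and evaluation targets

Let $T$, $C$, and $X$ be the event time, censoring time, and covariates. The data are $Y=\min(T,C)$, $\Delta=\mathbf 1(T\le C)$, and $X$, with distribution $P$. Write $\mathcal Q(P)$ for the distributions $Q$ of $(T,C,X)$ that induce $P$, and put $S_Q(t\mid x)=Q(T>t\mid X=x)$.

A prediction $\widehat S_j(t\mid x)\in[0,1]$ is fixed, measurable, and nonincreasing in $t$. For a horizon $\tau$, its IBS is
$$
\operatorname{IBS}_j(Q)=\frac1\tau\,\mathbb E_Q\int_0^\tau\{\mathbf 1(T>t)-\widehat S_j(t\mid X)\}^2dt .
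$$
We study targets of the form
$$
\theta(Q)=\mathbb E\Bigl[g_0(X)+\int_0^\tau g(t,X)\,S_Q(t\mid X)\,dt\Bigr],\tag{1}
$$
with $g_0$ and $g$ bounded and measurable. Expanding the square shows that $\operatorname{IBS}_j$ has this form, with $g_0=\tau^{-1}\int_0^\tau\widehat S_j^2dt$ and $g=(1-2\widehat S_j)/\tau$. So does $\operatorname{IBS}_{jk}=\operatorname{IBS}_j-\operatorname{IBS}_k$, with $g=2(\widehat S_k-\widehat S_j)/\tau$. The identified set under a class of distributions is the set of values of $\theta$ on that class.

**Assumption 1 (Observed-data distribution).** For every $x$ and $d\in\{0,1\}$,
$$F_d(t\mid x):=P(Y\le t,\Delta=d\mid X=x)=\int_0^tf_d(s\mid x)\,ds,\qquad 0\le t\le\tau .$$
The functions $f_d$ are jointly measurable, and they are continuous and positive in $t\in(0,\tau]$. The sum $F=F_0+F_1$ satisfies $F(\tau\mid x)<1$.

A *generator* is a continuous, convex, strictly decreasing function $\psi:[0,\infty)\to(0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is continuously differentiable on $(0,\infty)$. The *Archimedean class* $\mathcal Q_{\mathrm A}(P)$ consists of the $Q\in\mathcal Q(P)$ such that, for almost every $x$,
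$$
Q(T>t,\,C>t'\mid X=x)=\psi_x\{A_x(t)+B_x(t')\},\qquad 0\le t,t'\le\tau .\tag{2}
$$
Here $\psi_x$ is some generator, and $A_x,B_x$ are nondecreasing and vanish at zero.

The *frailty class* $\mathcal Q_{\mathrm F}(P)$ also requires $\psi_x(s)=\mathbb E(e^{-sZ}\mid X=x)$ for a positive random variable $Z$. This is the model in which $T$ and $C$ are independent given $(Z,X)$, with cumulative hazards $ZA_X$ and $ZB_X$ up to the horizon. The distribution of $Z$ may depend on $X$, as is natural when covariates are proxies for latent health.

From now on we often fix $x$ and suppress it. We measure time by $u=F(t)\in[0,\bar u]$, where $\bar u=F(\tau)$. On this scale define
$$p(u)=\frac{f_1(t)}{f_0(t)+f_1(t)},\qquad q(u)=1-p(u),$$
and let $G$ be the image of the signed measure $g(t)\,dt$ under $F$. The measure $G$ has no atoms. A generator $\psi$ implies the survival curve
$$
S_\psi(u)=\psi\Bigl(\int_0^up\,d\sigma_\psi\Bigr),\qquad \sigma_\psi(u)=\psi^{-1}(1-u),\tag{3}
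$$
and every generator is compatible with the data (Rivest & Wells, 2001; Wang, 2012). Lemma A.1 verifies these facts in our setting. The problem is therefore to find the extremes of $\int S_\psi\,dG$.

### 2.2 Archimedean copulas

Put $D(u)=G([0,u])$. An individual censored at $s$ who remains event-free until $r\le\bar u$ contributes $D(r)-D(s)$ more to the target than one whose event occurs at $s$. Hence every compatible survival curve $S$ satisfies
$$
\int S\,dG\le\int(1-u)\,dG(u)+\int_0^{\bar u}q(s)\max_{s\le r\le\bar u}\{D(r)-D(s)\}\,ds .\tag{4}
$$
The lower bound has a minimum in place of the maximum. For the IBS and its differences, adding $g_0$ and averaging over $X$ gives the sharp bounds of Komiyama and Matsuda (2026a).

The maximization in (4) is done separately for each censored individual, but its solutions share one structure. Call $r$ a record if $D(r)\ge D(r')$ for all later $r'$. It is optimal for every censored individual to have the event at the next record. Archimedean copulas can approximate exactly this behavior.

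**Theorem 2.1 (Archimedean copulas do not narrow the bounds).** Under Assumption 1, the identified set of any target (1) under $\mathcal Q_{\mathrm A}(P)$ is an interval with the same closure as its identified set under $\mathcal Q(P)$.

Thus the unrestricted bounds cannot be dismissed as an artifact of non-Archimedean dependence. The theorem is not a consequence of density: Proposition 4.1(i) gives a compatible survival curve that Archimedean curves cannot approach.

### 2.3 Shared frailty

A *partition* is a finite set $R=\{0=r_0<r_1<\dots<r_m=1\}$, and its *blocks* are the intervals $[r_{i-1},r_i)$. For $u\le\bar u$ in the block $[a,b)$, define
$$
S_R(u)=1-b+(b-a)\exp\Bigl\{-\int_a^u\frac{p(w)}{b-w}\,dw\Bigr\}.\tag{5}
$$
To read (5), stratify the population by the block containing the quantile of $Y$, compute the Kaplan–Meier limit in each stratum, and average with the stratum sizes as weights. The partition $\{0,1\}$ gives the ordinary Kaplan–Meier limit. Very fine partitions approach $1-u$, which treats censoring as an event.

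Restoring $x$, let
$$
\underline V(x)=\inf_R\int S_R\,dG,\qquad \overline V(x)=\sup_R\int S_R\,dG,
$$
$$
\underline\theta_{\mathrm F}=\mathbb E\{g_0(X)+\underline V(X)\},\qquad \overline\theta_{\mathrm F}=\mathbb E\{g_0(X)+\overline V(X)\}.
$$

**Theorem 2.2 (Sharp bounds under a shared frailty).** Under Assumption 1, the following hold for every target (1).

(i) *Outer set.* $\underline\theta_{\mathrm F}\le\theta(Q)\le\overline\theta_{\mathrm F}$ for all $Q\in\mathcal Q_{\mathrm F}(P)$.

(ii) *Sharpness.* The identified set under $\mathcal Q_{\mathrm F}(P)$ has closure $[\underline\theta_{\mathrm F},\overline\theta_{\mathrm F}]$. Every interior value is attained by a frailty that has finite support for each $x$.

(iii) *A larger class.* The bounds remain valid for all $Q\in\mathcal Q_{\mathrm A}(P)$ such that $\chi_x=-\psi_x'\circ\psi_x^{-1}$ is convex on $(0,1)$.

(iv) *Comparison with the unrestricted bounds.* Each endpoint differs from the corresponding unrestricted endpoint by at most
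$$\mathbb E\Bigl[F_1(\tau\mid X)\sup_{0<t\le\tau}\frac{|g(t,X)|}{f_0(t\mid X)+f_1(t\mid X)}\Bigr].$$

For twice differentiable generators, the condition in (iii) says that $-\psi_x'$ is log-convex. This characterizes conditionally increasing bivariate Archimedean copulas (Müller & Scarsini, 2005). The frailty representation therefore adds nothing to the bounds beyond that form of positive dependence. By (iv), the gain over the unrestricted bounds is small when observed events are rare relative to censoring.

The theorem rests on two lemmas. Call a nondecreasing function $\beta$ on $(0,\bar u)$ with $u<\beta(u)\le1$ a *control*. With $e^{-\infty}=0$, define
$$
\Pi_\beta(s,u)=\exp\Bigl\{-\int_s^u\frac{p(w)}{\beta(w)-w}\,dw\Bigr\},\qquad
\lambda_\beta(u)=\int_0^uq(s)\,\Pi_\beta(s,u)\,ds,\tag{6}
$$
and $S_\beta(u)=1-u+\lambda_\beta(u)$. Here $\lambda_\beta$ is the proportion who are censored and still event-free. Their hazard is $(1-u)/(\beta(u)-u)$ times that of uncensored individuals, which is the ratio used by Slud and Rubinstein (1983). The curve $S_R$ equals $S_\beta$ when $\beta(u)$ is the right endpoint of the block containing $u$.

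**Lemma 2.3 (Monotonicity).** The function $\chi=-\psi'\circ\psi^{-1}$ is convex for every Laplace transform $\psi$ of a positive random variable. For every generator with convex $\chi$, there is a control $\beta$ with $S_\psi=S_\beta$.

**Lemma 2.4 (Partitions suffice).** For every control $\beta$ and every finite signed measure $G$ on $[0,\bar u]$ without atoms,
$$\int S_\beta\,dG\le\sup_R\int S_R\,dG .$$

The monotonicity of $\beta$ is what links different evaluation times. Once the censored individuals have had a hazard close to that of the uncensored, a frailty cannot raise their hazard abruptly. Pointwise bounds on the curve or on the hazard ratio miss this restriction.

### 2.4 Single model and comparison of models

For a single prediction, the weight $g=(1-2\widehat S)/\tau$ changes sign at most once, from negative to positive. The bounds then reduce to one-dimensional searches. Let $S^{a,b}(u)$ be given by (5) for $u\in[a,b)$ and by $1-u$ otherwise.

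**Proposition 2.5 (One sign change).** Under Assumption 1, suppose that $g(t,x)\le0$ for $t<t_0$ and $g(t,x)\ge0$ for $t>t_0$, where $t_0\in[0,\tau]$. Then
$$
\overline V(x)=\sup_{0\le a\le\bar u}\int S^{a,1}\,dG,\qquad
\underline V(x)=\inf_{0\le b\le1}\int S^{0,b}\,dG .
$$

The worst case for a prediction thus treats censoring as an event before some threshold and as independent afterward. The proposition also covers two predictions whose curves cross once. Several crossings require the general formula of Theorem 2.2.

Say that model $j$ *dominates model $k$ under frailty* if $\overline\theta_{\mathrm F}<0$ for $\theta=\operatorname{IBS}_{jk}$. This adapts the robust strict dominance of Komiyama and Matsuda (2026a). As in their analysis, a supremum commutes with a finite maximum. The sharp upper bound on $\max_{k\ne j}\operatorname{IBS}_{jk}$ in either of our classes is therefore the largest pairwise upper bound. In particular, the Archimedean class certifies exactly the same best models as the unrestricted class.

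## 3 Estimation and inference

By Theorem 2.1, the procedures of Komiyama and Matsuda (2026a) apply without change to the Archimedean class. This section treats the frailty bounds for $\theta=\operatorname{IBS}_j$ or $\theta=\operatorname{IBS}_{jk}$.

### 3.1 Estimators

The frailty bounds depend on the conditional distribution of $(Y,\Delta)$, so we group similar covariate values.

**Assumption 2 (Evaluation sample).** The $n$ observations are independent draws from $P$. The predictions and the horizon are fixed independently of them.

**Assumption 3 (Covariate cells).** The covariate space is divided into $L$ fixed measurable cells. For a known $\eta\ge0$, we have $|F_d(t\mid x)-F_d(t\mid x')|\le\eta$ whenever $x$ and $x'$ share a cell, $t\le\tau$, and $d\in\{0,1\}$.

With finitely many covariate values, one may take $\eta=0$.

Fix $x$ in a cell with $m\ge1$ observations. Order their times as $Y_{(1)}\le\dots\le Y_{(m)}$, with indicators $\Delta_{(i)}$, and set $Y_{(0)}=0$ and $Y_{(m+1)}=\infty$. Let $\gamma_i$ be the integral of $g(\cdot,x)$ over $[Y_{(i)},Y_{(i+1)})\cap[0,\tau]$. For integers $0\le a\le i<b\le m$, the sample version of (5) is
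$$
K_{a,b}(i)=1-\frac bm+\frac{b-a}m\prod_{l=a+1}^i\Bigl(1-\frac{\Delta_{(l)}}{b-l+1}\Bigr).
$$
The objective is additive over blocks, so the segmentation recursion of Bellman (1961) applies:
$$
W(0)=0,\qquad W(b)=\max_{0\le a<b}\Bigl\{W(a)+\sum_{i=a}^{b-1}\gamma_iK_{a,b}(i)\Bigr\}.\tag{7}
$$
We estimate $\overline V(x)$ by $W(m)$, and $\underline V(x)$ by the same recursion with a minimum. Adding $g_0(x)$ and averaging over $x=X_1,\dots,X_n$ gives $\widehat{\overline\theta}_{\mathrm F}$ and $\widehat{\underline\theta}_{\mathrm F}$.

Given the $\gamma_i$, recursion (7) takes $O(m^2)$ operations. To see this, fix $b$ and let $\Sigma_a$ be the sum over $a\le i<b$ of $\gamma_i$ times the product in $K_{a,b}(i)$. Then $\Sigma_b=0$ and $\Sigma_a=\gamma_a+\{1-\Delta_{(a+1)}/(b-a)\}\Sigma_{a+1}$, so each block value costs a constant number of operations.

### 3.2 Confidence regions and tests

Recursion (7) searches over $2^{m-1}$ partitions, and the risk set in (5) shrinks to zero at the end of every block. Even so, no penalty on the number of blocks is needed.

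Fix $\alpha\in(0,1)$. For $x$ as above, let $\mu$ be the measure whose mass at $i/m$ is the integral of $|g(\cdot,x)|$ over $[Y_{(i)},Y_{(i+1)})\cap[0,\tau]$. Put
$$
\varepsilon=\eta+\sqrt{\frac{\log(4L/\alpha)}{2m}},\qquad \delta=2\varepsilon+\frac2m,\qquad \nu(x)=\sup_v\mu([v,v+\delta]).
$$
Let $\Lambda=5+\log n$. If $p\ge p_0>0$ for all times and covariates, we may instead take $\Lambda=4+2/p_0$. Define
$$
e_n=\frac\Lambda n\sum_{i=1}^n\nu(X_i)+\sqrt{\frac{2\log(8/\alpha)}n}.
$$

**Theorem 3.1 (Finite-sample guarantee).** Under Assumptions 1–3, for every $n$, the following hold on an event of probability at least $1-\alpha$.

(i) *Coverage.* Each endpoint estimator is within $e_n$ of its target. In particular,
$$[\underline\theta_{\mathrm F},\overline\theta_{\mathrm F}]\subseteq[\widehat{\underline\theta}_{\mathrm F}-e_n,\ \widehat{\overline\theta}_{\mathrm F}+e_n].$$

(ii) *Rate.* If $f_0+f_1\ge f_*>0$, then
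$$
e_n\le\frac{6\Lambda}{\tau f_*}\Bigl\{2\eta+\sqrt{\frac{2L\log(4L/\alpha)}n}+\frac{2L}n\Bigr\}+\sqrt{\frac{2\log(8/\alpha)}n}.
$$

With finitely many covariate values and positive $f_*$ and $p_0$, the estimators are root-$n$ consistent. Computing them requires neither constant. If $f_*>0$ and the $F_d(t\mid\cdot)$ are uniformly Lipschitz on $[0,1]^k$, cubic cells give the rate $n^{-1/(k+2)}$ up to logarithmic factors.

Declaring dominance under frailty when $\widehat{\overline\theta}_{\mathrm F}+e_n<0$ has error probability at most $\alpha$ at every sample size. The same level holds when a prespecified model is declared best only if it passes this test against every competitor (Berger, 1982). The constants are conservative.

## 4 Examples

All three examples use the same data: there are no covariates, $Y$ is uniform on $(0,1)$, $\Delta$ is an independent fair coin, and $\tau=3/4$. Thus $u=t$, $p=1/2$, and the Kaplan–Meier limit is $\sqrt{1-t}$.

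**Proposition 4.1.** For this observed-data distribution, the following hold.

(i) *The Archimedean class restricts the curve.* The curve $1-t/2-\mathbf 1(t\ge1/2)/20$ is compatible with $P$, but it is not an $L^1[0,\tau]$ limit of curves $S_\psi$.

(ii) *The frailty class certifies new rankings.* There are predictions $j$ and $k$ such that $j$ dominates $k$ under frailty, although some $Q\in\mathcal Q(P)$ satisfying the pointwise frailty bounds $1-t\le S_Q(t)\le\sqrt{1-t}$ strictly favors $k$. The ratio of the frailty width to the unrestricted width for $\operatorname{IBS}_{jk}$ can be made arbitrarily small.

(iii) *Standard families can miss a reversal.* There are predictions $j$ and $k$ and a constant $c>0$ such that $\operatorname{IBS}_{jk}\le-c$ under every Clayton, Frank, and Gumbel generator, whereas $\operatorname{IBS}_{jk}=c$ under a two-point frailty. Under that frailty, $\widehat S_k$ is the true survival function.

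Part (ii) shows that Theorem 2.2 improves on the unrestricted bounds even after they are combined with the known pointwise bounds. Part (iii) shows that a sensitivity analysis over all three families can unanimously prefer a wrong model to the true one.

## 5 Conclusion

With an unspecified generator, an Archimedean copula supplies no information about the IBS or about any pairwise ranking. A shared frailty does supply information, and stratified Kaplan–Meier curves determine exactly how much. The resulting bounds require neither a frailty family nor a limit on the strength of dependence.

Several limitations remain. Sharpness uses the freedom of the generator to vary with the covariates. If one generator is required for all covariate values, the bounds remain valid, but we do not claim that they are sharp. Assumption 1 excludes tied times before the horizon. The frailty estimators require smoothing when covariates are continuous, which the unrestricted estimators avoid. We have not studied their performance in simulations or on real data, and less conservative confidence regions would be useful.

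## Appendix A. Proofs for Section 2

In Theorems 2.1 and 2.2, statements about lower bounds follow by replacing $(g_0,g)$ with $(-g_0,-g)$.

### A.1 Preliminaries

**Lemma A.1.** If $Q\in\mathcal Q(P)$ satisfies (2), then $S_Q(t\mid x)=S_{\psi_x}(F(t\mid x))$ for almost every $x$. Conversely, every measurable assignment $x\mapsto\psi_x$ taking countably many values arises from some $Q\in\mathcal Q(P)$ satisfying (2).

*Proof.* Work on the scale $u$ and write $\sigma=\sigma_\psi$. Under (2), $Y$ has the required distribution on $[0,\tau]$ exactly when $A+B=\sigma$. In that case the nondecreasing functions $A$ and $B$ are absolutely continuous, because $\sigma$ is.

The probability of an observed event in $(u,u']$ is at most $u'-u$. It lies between
$$\psi\{A(u)+B(u')\}-\psi\{A(u')+B(u')\}\quad\text{and}\quad\psi\{A(u)+B(u)\}-\psi\{A(u')+B(u)\}.$$
Dividing by $u'-u$ shows that observed events have density $-\psi'(\sigma)A'=A'/\sigma'$ almost everywhere. Compatibility on $[0,\tau]$ is therefore equivalent to $A=\int p\,d\sigma$ and $B=\int q\,d\sigma$. This gives (3).

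For the converse, define $A$ and $B$ in this way. By convexity, $\psi(s+s')$ is the joint survival function of a pair $(E_1,E_2)$. Let $T$ be the first time $A$ reaches $E_1$ and $C$ the first time $B$ reaches $E_2$, using the value $\tau+1$ if this does not happen by $\tau$. When both exceed $\tau$, draw $(Y,\Delta)$ from $P(\cdot\mid Y>\tau,X=x)$ and reset $(T,C)=(Y+1-\Delta,Y+\Delta)$. The resulting distribution satisfies (2) and induces $P$. ∎

**Lemma A.2.** Let generators $\psi_N$ converge pointwise on $(0,\infty)$ to a function $\phi$ with $\phi(0+)=1-a$ and $\phi(\infty)=1-b$, where $a<b$. Put $\sigma(w)=\phi^{-1}(1-w)$ on $(a,b)$. Then $S_{\psi_N}(u)\to\phi(\int_a^up\,d\sigma)$ for every $u\in(a,b)$ with $u\le\bar u$.

*Proof.* The limit $\phi$ is convex and nonincreasing. It is thus continuous on $(0,\infty)$ and strictly decreasing wherever it exceeds $1-b$, and the convergence is locally uniform. Hence $\sigma_{\psi_N}\to\sigma$ on $(a,b)$. Since $\sigma(a+)=0$, also $\sigma_{\psi_N}\to0$ on $[0,a]$.

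The measures $d\sigma_{\psi_N}$ on $[0,u]$ therefore converge weakly to the atomless measure $d\sigma$ on $(a,u]$. The function $p$ is bounded and is continuous except possibly at zero. So $\int_0^up\,d\sigma_{\psi_N}\to\int_a^up\,d\sigma>0$, and local uniform convergence finishes the proof. ∎

Suppose generators $\omega_N$ converge uniformly to $\omega$. For a partition $R$, define the generator
$$
\psi_{R,N}(s)=\sum_i(r_i-r_{i-1})\,\omega_N(N^{-i}s).\tag{8}
$$
If $[a,b)$ is the $i$th block, then $\psi_{R,N}(N^is)\to1-b+(b-a)\omega(s)$ for $s>0$. Rescaling the argument of a generator does not change $S_\psi$, so Lemma A.2 applies on each block. We use two cases.

First, for $\omega_N(s)=e^{-s}$, the generator (8) is the Laplace transform of a finitely supported frailty. Here $\sigma(w)=\log\{(b-a)/(b-w)\}$, so
$$S_{\psi_{R,N}}(u)\to S_R(u),\qquad u\notin R.\tag{9}$$

Second, for $\omega_N(s)=\log(1+e^{N(1-s)})/\log(1+e^N)$, the limit is $\omega(s)=\max(1-s,0)$. Here $\sigma(w)=(w-a)/(b-a)$, so
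$$S_{\psi_{R,N}}(u)\to S_R^{\mathrm A}(u):=1-u+\int_a^uq(s)\,ds,\qquad u\in(a,b).\tag{10}$$

At a point inside a block, both limits are continuous in the endpoints of that block. Since $G$ has no atoms, dominated convergence shows that partitions with rational points give the same extremes of $\int S_R\,dG$ and $\int S_R^{\mathrm A}\,dG$ as all partitions.

**Lemma A.3.** Let $\Psi$ be a convex set of generators. Suppose a countable subset gives the same infimum and supremum of $\int S_\psi\,dG$ as $\Psi$, for every $x$. Then the identified set under (2) with $\psi_x\in\Psi$ is an interval with endpoints $\mathbb E\{g_0+\inf_\Psi\int S_\psi\,dG\}$ and $\mathbb E\{g_0+\sup_\Psi\int S_\psi\,dG\}$.

*Proof.* For fixed $\psi$, the integral $\int S_\psi\,dG$ is measurable in $x$. The extremes are therefore measurable, and Lemma A.1 shows that the stated endpoints are valid bounds.

For each $x$, choose the first member $\psi_x^1$ of the countable subset that comes within $\epsilon$ of the supremum. Choose $\psi_x^0$ likewise for the infimum. By Lemma A.1, each assignment $(1-\vartheta)\psi_x^0+\vartheta\psi_x^1$ with $\vartheta\in[0,1]$ is compatible with $P$. Its target value is continuous in $\vartheta$, by Lemma A.2 with $(a,b)=(0,1)$ and dominated convergence. Apply the intermediate value theorem and let $\epsilon\downarrow0$. ∎

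### A.2 Proof of Theorem 2.1

Fix $x$ and a grid $0=u_0<\dots<u_m=\bar u$. Let $R$ consist of $0$, $1$, and all grid points $u_i$ with $D(u_i)\ge D(u_l)$ for every $l>i$. In particular, $\bar u\in R$.

For $s<\bar u$, let $r(s)$ be the first point of $R$ after $s$. It is the first maximizer of $D$ among the grid points after $s$, because that maximizer belongs to $R$ and no earlier grid point after $s$ does. By Fubini's theorem,
$$
\int S_R^{\mathrm A}\,dG=\int(1-u)\,dG(u)+\int_0^{\bar u}q(s)\{D(r(s))-D(s)\}\,ds .
$$
Since $D$ is uniformly continuous, this tends to the right-hand side of (4) as the mesh tends to zero.

By (10), the countably many generators $\psi_{R,N}$ of the second kind with rational $R$ have the right-hand side of (4) as their supremum. No compatible curve exceeds that value. Lemma A.3, applied to the set of all generators, completes the proof. ∎

### A.3 Proof of Lemma 2.3

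For a Laplace transform, $-\psi'(s)=\mathbb E(Ze^{-sZ})$ is log-convex by Hölder's inequality. Hence $\chi'(\psi(s))=-\{\log(-\psi')\}'(s)$ is nonincreasing in $s$. Since $\psi$ decreases, $\chi$ is convex.

Now let $\psi$ be any generator with convex $\chi$. The function $\chi$ is positive and $\chi(0+)=0$, so it is strictly increasing. For $0<v<y<1$, let $k(v,y)=\{\chi(y)-\chi(v)\}/(y-v)$. The line through these two points of the graph of $\chi$ vanishes at
$$
a(v,y)=v-\frac{\chi(v)}{k(v,y)}=y-\frac{\chi(y)}{k(v,y)} .
$$
By convexity, $k$ is nondecreasing in each argument. The first expression then shows that $a$ is nondecreasing in $y$, and the second that it is nondecreasing in $v$. Also $k(v,y)\ge\chi(v)/v$, so $0\le a(v,y)<v$.

Write $S=S_\psi$. For $u>0$ we have $1-u<S(u)<1$, and both $1-u$ and $S(u)$ decrease. Therefore $\beta(u)=1-a(1-u,S(u))$ is a control.

Differentiating (3) gives
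$$S'(u)=-p(u)\,\frac{\chi(S(u))}{\chi(1-u)}.\tag{11}$$
Hence $\lambda=S-(1-u)$ satisfies
$$
\lambda'=q-p\,\frac{\chi(S)-\chi(1-u)}{\chi(1-u)}=q-\frac{p\lambda}{\beta-u}.
$$
Solve this linear equation from $\epsilon>0$ and let $\epsilon\downarrow0$. Since $\lambda(0+)=0$, we obtain $\lambda=\lambda_\beta$. ∎

### A.4 Proof of Lemma 2.4

*Preliminaries.* For $s\le u$, definition (6) gives
$$
\lambda_\beta(u)=\lambda_\beta(s)\,\Pi_\beta(s,u)+\int_s^uq(w)\,\Pi_\beta(w,u)\,dw .\tag{12}
$$
In particular, $S_\beta$ is nonincreasing and takes values in $[0,1]$.

Suppose that $\beta(u)$ is the right endpoint of the block of $R$ containing $u$. The function $p$ is bounded away from zero near each positive cut point in $[0,\bar u]$. So $\Pi_\beta$ vanishes across such a point, and $\lambda_\beta$ is zero there. On a block $[a,b)$, both $\lambda_\beta$ and $S_R-(1-u)$ solve $\lambda'=q-p\lambda/(b-u)$ with $\lambda(a)=0$. Thus $S_\beta=S_R$. We call such a $\beta$ a *partition control*.

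*Step 1: A finite problem.* Fix a grid $0=u_0<\dots<u_m=\bar u$ and a signed measure $G_m$ on $\{u_1,\dots,u_m\}$. Consider controls equal to $b_i$ on $[u_{i-1},u_i)$, where
$$b_1\le\dots\le b_m\le1,\qquad b_i\ge u_i .$$
The objective $J=\int\lambda_\beta\,dG_m$ is continuous on this polytope, by monotone and dominated convergence. Among its maximizers, choose one with the largest $\sum_ib_i$. We claim that it is a partition control.

Let $[v_0,v_1)$ be a maximal interval on which this control is constant, with value $b$. It suffices to show that $b\in\{v_1,1\}$. Suppose instead that $v_1<b<1$. Then two kinds of small perturbation are feasible. We may move $b$ in either direction on all of $[v_0,v_1)$. We may also lower it on $[v_0,v)$ alone, for any grid point $v\in(v_0,v_1]$.

*Step 2: First-order conditions.* On $[v_0,v_1]$, write $z=b-u$, $h=p/z$, and $\lambda=\lambda_\beta$. Put
$$
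\Gamma(s)=\int_{(s,\bar u]}\Pi_\beta(s,u)\,dG_m(u).
$$
Suppose that a function $y$ vanishes up to $v_0$, solves $y'=-hy+k$ on $[v_0,v_1]$, and equals $y(v_1)\Pi_\beta(v_1,u)$ afterward. Variation of constants gives
$$
\int y\,dG_m=\int_{v_0}^{v_1}\Gamma(s)\,k(s)\,ds .\tag{13}
$$

Let dots denote derivatives with respect to $b$. They exist because $z\ge b-v_1>0$. Differentiating $\lambda'=q-h\lambda$ gives
$$
\dot\lambda'=-h\dot\lambda+\frac{p\lambda}{z^2},\qquad
\ddot\lambda'=-h\ddot\lambda+\frac{2p\dot\lambda}{z^2}-\frac{2p\lambda}{z^3},\tag{14}
$$
with zero values at $v_0$. By (12), both derivatives continue beyond $v_1$ as (13) requires. Define
$$
\kappa=\frac{\Gamma p\lambda}{z^2},\qquad H(v)=\int_{v_0}^v\kappa(s)\,ds .
$$
For a grid point $v$, equation (13) shows that $H(v)$ is the derivative of $J$ with respect to the value of the control on $[v_0,v)$. Optimality therefore gives $H(v_1)=0$, and $H(v)\ge0$ at every grid point of $[v_0,v_1]$.

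Within each grid interval, $\Gamma(s)$ is a constant multiple of the positive function $\Pi_\beta(s,u_i)$. So $\kappa$ has constant sign there, and $H$ is monotone between grid points. Consequently,
$$
H\ge0\ \text{ on }[v_0,v_1],\qquad H(v_0)=H(v_1)=0 .\tag{15}
$$

*Step 3: The second derivative.* On $(v_0,v_1]$ we have $\lambda>0$. Set $\rho=1/z-\dot\lambda/\lambda$. By (12) and (14),
$$0\le\dot\lambda(u)=\int_{v_0}^u\Pi_\beta(s,u)\,\lambda(s)\,\frac{p(s)}{z(s)^2}\,ds\le\lambda(u)\int_{v_0}^u\frac{p(s)}{z(s)^2}\,ds,$$
so $\rho$ is bounded. The equations for $\lambda$ and $\dot\lambda$ give $(\dot\lambda/\lambda)'=p/z^2-q\dot\lambda/\lambda^2$. Since $(1/z)'=1/z^2$,
$$
\rho'=q\Bigl(\frac1{z^2}+\frac{\dot\lambda}{\lambda^2}\Bigr)>0 .\tag{16}
$$
By (13), (14), and integration by parts using (15),
$$
\ddot J=-2\int_{v_0}^{v_1}\kappa\rho\,ds=2\int_{v_0}^{v_1}H\rho'\,ds .
$$
At a maximum, $\ddot J\le0$. By (15) and (16), this forces $H\equiv0$. Hence $\Gamma=0$ almost everywhere on $(v_0,v_1)$.

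Now raise $b$ slightly on $[v_0,v_1)$, and denote the new functions by $\tilde h$ and $\tilde\lambda$. The difference $y=\tilde\lambda-\lambda$ solves $y'=-hy+(h-\tilde h)\tilde\lambda$. By (13) and $\Gamma=0$, the value of $J$ is unchanged. This contradicts the maximality of $\sum_ib_i$ and proves the claim.

*Step 4: Passage to the limit.* Take grids whose mesh tends to zero, and let $G_m$ place the mass $G((u_{i-1},u_i])$ at $u_i$. Every nonincreasing function $S$ with values in $[0,1]$ satisfies
$$\Bigl|\int S\,d(G-G_m)\Bigr|\le\xi_m:=\max_i|G|((u_{i-1},u_i]).$$
Since $G$ has no atoms, $\xi_m\to0$.

Given a control $\beta$, let $\beta_m$ be the step control with $b_i=\beta(u_i-)$. Steps 1–3 give
$$
\int S_{\beta_m}\,dG\le\sup_R\int S_R\,dG+2\xi_m .
$$
The functions $p/(\beta_m-u)$ are bounded above by $p/(\beta-u)$ and converge to it almost everywhere. By Fatou's lemma their integrals over any interval converge, possibly to infinity. Thus $\Pi_{\beta_m}\to\Pi_\beta$ pointwise, and dominated convergence gives $\int S_{\beta_m}\,dG\to\int S_\beta\,dG$. ∎

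### A.5 Proof of Theorem 2.2

*Parts (i) and (iii).* By Lemmas 2.3 and 2.4, $\int S_\psi\,dG\le\overline V(x)$ whenever $\chi$ is convex, and in particular for every frailty. The function $\overline V$ is measurable because rational partitions suffice. Apply Lemma A.1 and take expectations.

*Part (ii).* By (9), the countably many frailty generators $\psi_{R,N}$ with rational $R$ have supremum $\overline V(x)$ and infimum $\underline V(x)$. Apply Lemma A.3 to the convex set of Laplace transforms of finitely supported distributions on $(0,\infty)$.

*Part (iv).* On a block $[a,b)$, let $I(u)=\int_a^up(w)/(b-w)\,dw$. Then
$$0\le S_R^{\mathrm A}(u)-S_R(u)=(b-a)(1-e^{-I(u)})-\int_a^up(w)\,dw\le I(u),$$
where the first inequality follows from $\Pi_\beta\le1$. By Fubini's theorem, the integral of $I$ over $[a,b)\cap[0,\bar u]$ is at most the integral of $p$ over that set. Summing over blocks gives $\int_0^{\bar u}|S_R^{\mathrm A}-S_R|\,du\le F_1(\tau)$.

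The measure $|G|$ has density $|g|/(f_0+f_1)$ on the scale $u$. By the proof of Theorem 2.1, the unrestricted bounds are the extremes of $\int S_R^{\mathrm A}\,dG$. The claim follows. ∎

### A.6 Proof of Proposition 2.5

The excess $S_R-(1-u)$ lies between zero and the length of the current block. Refining the partition outside $[a,b)$ therefore shows that $S^{a,b}$ is a uniform limit of curves $S_R$. It remains to show that no partition does better than the stated families.

Fix $R$. Write $\lambda=S_R-(1-u)$, $\lambda^{a,b}=S^{a,b}-(1-u)$, and $u_0=F(t_0)$. Let $\Pi_b$ denote the factor in (6) with $\beta\equiv b$.

*Upper bound.* As $a$ runs from $0$ to $u_0$, the value $\lambda^{a,1}(u_0)$ moves continuously from at least $\lambda(u_0)$ to zero. Choose $a$ so that $y=\lambda^{a,1}-\lambda$ vanishes at $u_0$. For $a\le s\le u$, equation (12) gives $y(u)\ge y(s)\Pi_1(s,u)$, and $\Pi_1>0$. Thus $y\le0$ on $[a,u_0]$ and $y\ge0$ after $u_0$. Also $y\le0$ on $[0,a]$. Hence $\int y\,dG\ge0$.

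*Lower bound.* Let $[a,b)$ be the block containing $u_0$. As $b'$ runs from $u_0$ to $b$, the value $\lambda^{0,b'}(u_0)$ moves continuously from zero to at least $\lambda(u_0)$. Choose $b'$ so that $y=\lambda-\lambda^{0,b'}$ vanishes at $u_0$.

Before $a$, the control of $R$ is at most $b'$, so $y\le0$. For $a\le s\le u<b'$, equation (12) gives $y(u)\ge y(s)\Pi_b(s,u)$. On $[a,b')$ it follows that $y\le0$ before $u_0$ and $y\ge0$ afterward. From $b'$ on, $y=\lambda\ge0$. Again $\int y\,dG\ge0$. ∎

## Appendix B. Proof for Section 3

*Step 1: The event.* Encode an observation by the real variable $(1-2\Delta)/(1+Y)$. Each event $\{Y\le t,\Delta=d\}$ then corresponds to a half-line. The empirical distribution function of $m$ independent copies of a real variable has uniform error above $s$ with probability at most $2e^{-2ms^2}$ (Massart, 1990).

Apply this inequality in each nonempty cell, conditionally on cell membership, and use Assumption 3. With probability at least $1-\alpha/2$, the empirical subdistribution functions $\widehat F_d$ of every such cell satisfy
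$$
|\widehat F_d(t)-F_d(t\mid x)|\le\varepsilon\qquad\text{for } t\le\tau,\ d\in\{0,1\},\ x\text{ in the cell}.\tag{17}
$$

The variables $g_0(X)+\overline V(X)$ and $g_0(X)+\underline V(X)$ lie in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-\alpha/2$, both sample means are within $\sqrt{2\log(8/\alpha)/n}$ of their expectations. For part (i), it remains to show that (17) bounds the estimation errors of $\overline V(x)$ and $\underline V(x)$ by $\Lambda\nu(x)$.

*Step 2: The time scale.* Fix $x$. Set $p=1$ on $(\bar u,1]$, and use (5) to extend $S_R$ to $[0,1)$. Let it equal one to the left of this interval and zero to the right. The extension is nonincreasing.

By (17), $\widehat F=\widehat F_0+\widehat F_1$ is within $\delta$ of $F$ on $[0,\tau]$. Since $S_R$ has total variation one, Fubini's theorem gives
$$
\Bigl|\int S_R\,dG-\sum_i\gamma_iS_R(i/m)\Bigr|\le\int\{S_R(u-\delta)-S_R(u+\delta)\}\,d\mu(u)\le2\nu .\tag{18}
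$$

*Step 3: The event indicators.* Put $\hat p=\Delta_{(i)}$ on $((i-1)/m,i/m]$. Almost surely there are no ties in $[0,\tau]$. For $Y_{(i)}\le\tau$, let $\epsilon_d=\widehat F_d(Y_{(i)})-F_d(Y_{(i)})$. Then $i/m=F(Y_{(i)})+\epsilon_0+\epsilon_1$. Since $0\le p\le1$, there is $\vartheta\in[0,1]$ with
$$
\int_0^{i/m}(\hat p-p)=\epsilon_1-\vartheta(\epsilon_0+\epsilon_1)\in[-\varepsilon,\varepsilon].
$$
The integral is monotone between grid points, because $\hat p\in\{0,1\}$. Therefore
$$\Bigl|\int_s^u(\hat p-p)\Bigr|\le2\varepsilon,\qquad 0\le s\le u\le\widehat F(\tau).\tag{19}$$

*Step 4: The blocks.* Round the points of $R$ up to multiples of $1/m$, obtaining $R'$. A grid point $u=i/m\le\widehat F(\tau)$ in a block $[a,b)$ of $R$ lies in the rounded block $[a',b')$. Put
$$
z=b-u,\qquad I=\int_a^u\frac{p(w)}{b-w}\,dw,\qquad \hat I=\int_{a'}^u\frac{\hat p(w)}{b'-w}\,dw .
$$
Direct integration gives $K_{ma',mb'}(i)=1-b'+(b'-a')e^{-\hat I}$.

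Replacing $a$ by $a'$ changes $I$ by at most $1/(mz)$. Replacing $b$ by $b'$ then changes it by at most $\log\{(b'-u)/z\}\le1/(mz)$. By the second mean value theorem and (19), replacing $p$ by $\hat p$ changes it by at most $2\varepsilon/z$. Hence $|I-\hat I|\le\delta/z$. Moreover,
$$
|S_R(u)-K_{ma',mb'}(i)|\le\frac1m+(b-a)\,|e^{-I}-e^{-\hat I}|,\tag{20}
$$
because $1-b+(b-a)e^{-\hat I}$ is a convex combination of $1-a$ and $1-b$. The grid point $u=1$ contributes zero to both objectives.

We now integrate (20) against $\mu$. The first term contributes at most $\nu\lceil1/\delta\rceil/m\le\nu$. For the second, divide each block into the sets $k\delta<z\le(k+1)\delta$, $k\ge0$, each of $\mu$-measure at most $\nu$. Only $k\le m$ occur. Since $|e^{-I}-e^{-\hat I}|\le\min(1,\delta/z)$, its integral over the block is at most $\nu(2+\log m)$.

If $p\ge p_0$, write $\ell=b-a$, so that $e^{-I}\le(z/\ell)^{p_0}$. On the $k$th set with $k\ge1$,
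$$|e^{-I}-e^{-\hat I}|\le2(z/\ell)^{p_0}\,\delta/z\le2(\delta/\ell)^{p_0}k^{p_0-1}.$$
These bounds sum to at most $2/p_0$ over $1\le k\le\ell/\delta$. The integral over the block is then at most $\nu(1+2/p_0)$.

The weights $b-a$ sum to one. Together with (18), this shows that the population value of $R$ and the sample value of $R'$ differ by at most $\Lambda\nu$. Every grid partition is its own rounding. Taking suprema and infima proves part (i).

*Step 5: The rate.* If $\widehat F(t)$ lies in a given interval of length $\delta$, then $F(t)$ lies in an interval of length $3\delta$. Such times have Lebesgue measure at most $3\delta/f_*$. Since $|g|\le2/\tau$, we obtain $\nu\le6\delta/(\tau f_*)$. The cell sizes $m_l$ satisfy $\sum_l\sqrt{m_l}\le\sqrt{Ln}$, and averaging over the sample gives part (ii). ∎

## Appendix C. Proof for Section 4

With norms taken in $L^2[0,\tau]$,
$$\tau\operatorname{IBS}_{jk}(Q)=\|\widehat S_j-S_Q\|^2-\|\widehat S_k-S_Q\|^2.\tag{21}$$

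*Part (i).* The curve arises if one fifth of those censored before $1/2$ have the event at $1/2$ and all other censored individuals survive beyond $\tau$.

Suppose that $S_N=S_{\psi_N}$ converges to it in $L^1$. By monotonicity, it then converges at interior continuity points. By (11),
$$w_N(t):=-2S_N'(t)=\frac{\chi_N(S_N(t))}{\chi_N(1-t)}\ge1,$$
where $\chi_N$ is nondecreasing because $\psi_N$ is convex.

The averages of $w_N$ over $[0.40,0.45]$ and $[0.55,0.60]$ tend to one. Choose points $t_N$ and $t_N'$ in these intervals at which $w_N$ tends to one. Since $S_N(0.6)\to0.65$, eventually $S_N(t_N')\ge1-t_N$. For $t\in[0.45,0.55]$ it follows that
$$
w_N(t)\le\frac{\chi_N(S_N(t_N))}{\chi_N(1-t_N')}\le w_N(t_N)\,w_N(t_N')\to1 .
$$
Hence $S_N(0.45)-S_N(0.55)\to0.05$. The proposed limit falls by $0.10$ over this interval, a contradiction.

*Part (ii).* Let $\widehat S_k(t)=\sqrt{1-t}$ for $t<1/2$ and $\widehat S_k(t)=1-t$ for $t\ge1/2$. Its jump has size $2h_0=2^{-1/2}-1/2$.

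This curve is an $L^2$ limit of compatible curves lying between $1-t$ and $\sqrt{1-t}$. To see this, start from independent censoring, replace the event time of each censored individual by $\min\{T,\max(Y,1/2)+s\}$, and let $s\downarrow0$.

For $0<\epsilon<h_0^2$, put
$$k_\epsilon=\mathbf 1_{[1/2-\epsilon,\,1/2)}-\mathbf 1_{[1/2,\,1/2+\epsilon)},\qquad \widehat S_j=\widehat S_k-h_0k_\epsilon .$$
Then $\widehat S_j$ is nonincreasing with values in $[0,1]$. By (21), the compatible curves just constructed strictly favor $k$ for small $s$.

Here $S_R$ is continuous and equals $1-b+\sqrt{(b-a)(b-t)}$ on the block $[a,b)$. Suppose an interval of length $\epsilon$ meets blocks of lengths $\ell_i$ in pieces of lengths $\epsilon_i$. Over that interval, $S_R$ falls by at most $\sum_i\sqrt{\ell_i\epsilon_i}\le\sqrt\epsilon$. Thus $0\le\int k_\epsilon S_R\le\epsilon^{3/2}$, and by Theorem 2.2 the same holds under every frailty. Since $\int k_\epsilon\widehat S_k\ge2h_0\epsilon$, every $Q\in\mathcal Q_{\mathrm F}(P)$ satisfies
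$$
\tau\operatorname{IBS}_{jk}(Q)=2h_0\int k_\epsilon(S_Q-\widehat S_k)+2h_0^2\epsilon\le2h_0\epsilon(\sqrt\epsilon-h_0)<0 .
$$

The frailty width is at most $2h_0\epsilon^{3/2}/\tau$. Both $\widehat S_k$ and $1-t$ are limits of compatible curves, so the unrestricted width is at least $2h_0(2h_0\epsilon-\epsilon^2)/\tau$. The ratio tends to zero with $\epsilon$.

*Part (iii).* By (3), $S_\psi(t)=\zeta^{-1}(1-t)$, where $\zeta(v)=\psi(2\psi^{-1}(v))$ is the diagonal of the copula. The three families, with parameter $\vartheta$, satisfy
$$
\begin{aligned}
&\text{Clayton }(\vartheta>0): && \zeta'(v)=2(2-v^\vartheta)^{-1-1/\vartheta},\\
&\text{Frank }(\vartheta\ne0): && \frac2{\zeta'(v)}=1+\frac{1-e^{-\vartheta(1-v)}}{1-e^{-\vartheta v}},\\
&\text{Gumbel }(\vartheta\ge1): && \zeta(v)=v^{2^{1/\vartheta}} .
\end{aligned}
$$
In each case $\zeta$ is increasing and convex. So $S_\psi$ belongs to the closed convex set $\mathcal C\subset L^2[0,\tau]$ of concave nonincreasing functions with values in $[0,1]$.

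For $R=\{0,1/2,1\}$, the function $S_R(t)-(1-t)$ is continuous, vanishes at $1/2$, and is positive on both sides. Thus $S_R\notin\mathcal C$. By (9), the two-point frailty curve $S_{\psi_{R,N}}$ also lies outside $\mathcal C$ for large $N$.

Take that curve as $\widehat S_k$, and take its projection onto $\mathcal C$ as $\widehat S_j$. Put $c=\|\widehat S_j-\widehat S_k\|^2/\tau>0$. The projection inequality gives $\|\widehat S_k-S\|^2\ge\|\widehat S_j-S\|^2+\tau c$ for every $S\in\mathcal C$. By (21), $\operatorname{IBS}_{jk}\le-c$ throughout the three families, whereas $\operatorname{IBS}_{jk}=c$ when $S_Q=\widehat S_k$. ∎
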